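# A SHORT PROOF OF SEMI-LOCAL AND LOCAL CONVERGENCE FOR A THREE-STEP NEWTON-LIKE METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karaca and Yildirim proved a semi-local and a local convergence theorem for a three-step Newton-like method under center-Lipschitz conditions on the derivative. We derive both theorems, with the same convergence balls and error estimates, from one classical two-point inequality, whose short proof is included. Contraction, invariance of the balls and uniqueness of the solution all follow by substitution into this inequality.

2020 *Mathematics Subject Classification:* 47H10, 49M15, 65J15.

*Key words:* modified Newton method, center-Lipschitz condition, contraction principle, nonlinear equations.

## 1 Introduction

In what follows, $X$ and $Y$ are Banach spaces, $C\subseteq X$ is open and convex, and $F:C\to Y$ is Fréchet differentiable. A bounded linear operator is called invertible if it has a bounded inverse. The closed and open balls with center $x$ and radius $r$ are written $B_r[x]$ and $B_r(x)$.

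Let $x_0\in C$ be such that $F'(x_0)$ is invertible. The solutions of

$$F(x)=0 \tag{1}$$

are then the fixed points of

$$T(x)=x-[F'(x_0)]^{-1}F(x). \tag{2}$$

Iterating $T$ gives the modified Newton method, whose theory goes back to Kantorovich [4]. Sahu, Singh and Singh [9] applied the S-iteration to this problem and studied it by means of contractions and quasi-contractions. Related schemes appear in Karakaya et al. [7], and a treatment of fixed slope iterations by majorization appears in Dubin [3].

In 2017, Karaca and Yildirim [6] considered, for fixed $\alpha,\beta\in(0,1)$, the method

$$\begin{cases} z_n=x_n-\beta\,[F'(x_0)]^{-1}F(x_n),\\ y_n=z_n-\alpha\,[F'(x_0)]^{-1}F(z_n),\\ x_{n+1}=y_n-[F'(x_0)]^{-1}F(y_n),\qquad n\ge 0.\end{cases} \tag{3}$$

Their hypotheses are drawn from the following conditions, in which $L_0,L_1,L_2>0$, the point $x$ ranges over $C$, and $x^*$ is a solution of (1) with $F'(x^*)$ invertible:

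$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|, \tag{4}$$

$$\big\|[F'(x^*)]^{-1}(F'(x)-F'(x_0))\big\|\le L_1\|x-x_0\|, \tag{5}$$

$$\big\|[F'(x^*)]^{-1}(F'(x)-F'(x^*))\big\|\le L_2\|x-x^*\|. \tag{6}$$

Their main results are a semi-local theorem using (4) and a local theorem using (5) and (6) [6, Theorems 2 and 4]. The proofs pass through two auxiliary theorems and five integral estimates: one for contraction, one for invariance of a ball, two for quasi-contraction, and one that inverts an averaged derivative to obtain uniqueness. The local proof also follows a point-dependent contraction factor through the three steps of (3).

Our purpose is to prove both theorems in full from a single estimate, Lemma 1. No averaged derivative, point-dependent factor or majorizing sequence is needed, and the two damped steps of (3) are handled by convexity alone.

The ingredients are known. For maps of $\mathbb R^n$, the inequality of Lemma 1 is essentially that of Dennis and Schnabel [1, Lemma 4.1.15], who also deduce local injectivity from it. Lemma 2 is the usual rate computation for averaged iterations; compare [5, 8]. Applying the contraction principle to $T$ is classical and is also the approach of [6, 9]. What we contribute is the reduction of the whole analysis to one inequality. Our detailed comparison is with [6], the only earlier proof of these two theorems known to us.

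We use three textbook facts.

* *Contraction principle.* A contraction of a nonempty closed subset of $X$ into itself has a fixed point.
* *Neumann series.* If $E$ is a bounded linear operator on $X$ and $\|E-I\|\le a<1$, then $E$ is invertible and $\|E^{-1}\|\le 1/(1-a)$.
* *Mean value inequality* [2, §8.5]. If $g:[0,1]\to X$ is differentiable and $\|g'(t)\|\le\varphi(t)$ with $\varphi$ continuous, then $\|g(1)-g(0)\|\le\int_0^1\varphi(t)\,dt$.

**Lemma 1.** *Let $c\in C$ with $F'(c)$ invertible, and let $M>0$ satisfy*

$$\big\|[F'(c)]^{-1}(F'(u)-F'(c))\big\|\le M\|u-c\|\qquad\text{for all }u\in C.$$

*Put $N(x)=x-[F'(c)]^{-1}F(x)$. Then, for all $x,y\in C$,*

$$\|N(x)-N(y)\|\le\frac M2\big(\|x-c\|+\|y-c\|\big)\|x-y\|. \tag{7}$$

*In particular, two distinct solutions $x,y\in C$ of (1) satisfy*

$$\|x-c\|+\|y-c\|\ge \frac2M. \tag{8}$$

*Proof.* The hypothesis says that $\|N'(u)\|\le M\|u-c\|$. Hence $g(t)=N(tx+(1-t)y)$ satisfies

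$$\|g'(t)\|\le M\big(t\|x-c\|+(1-t)\|y-c\|\big)\|x-y\|,\qquad 0\le t\le1,$$

and the mean value inequality gives (7). Solutions of (1) are fixed by $N$, so (8) follows on dividing (7) by $\|x-y\|$. □

For $0\le q<1$ define

$$\Lambda(q)=q\,(1-\alpha+\alpha q)(1-\beta+\beta q),$$

so that $0\le\Lambda(q)\le q<1$.

**Lemma 2.** *Let $F'(x_0)$ be invertible, and let $D\subseteq C$ be convex with $x_0,x^*\in D$ and $T(D)\subseteq D$. Suppose that $\|T(x)-x^*\|\le q\|x-x^*\|$ on $D$, where $0\le q<1$. Then the points (3) are well defined and lie in $D$, and*

$$\|x_{n+1}-x^*\|\le\Lambda(q)^{n+1}\|x_0-x^*\|,\qquad n\ge0.$$

*Proof.* For $\theta\in[0,1]$, the map $S_\theta=(1-\theta)I+\theta T$ sends $D$ into $D$ by convexity, and

$$\|S_\theta(x)-x^*\|\le(1-\theta+\theta q)\|x-x^*\|,\qquad x\in D.$$

One pass of (3) applies $S_\beta$, $S_\alpha$ and $S_1$ in turn, and the three factors multiply to $\Lambda(q)$. □

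## 2 Main results

We begin with semi-local convergence.

**Theorem 1.** *Let $x_0\in C$, let $F'(x_0)$ be invertible, and assume (4). Let $k,l>0$ satisfy*

$$\big\|[F'(x_0)]^{-1}F(x_0)\big\|\le k,\qquad \big\|[F'(x_0)]^{-1}\big\|\le l,\qquad \gamma=klL_0<\tfrac12.$$

*Put*

$$r=\frac{1-\sqrt{1-2\gamma}}{\gamma}\,k,\qquad R=\frac{1+\sqrt{1-2\gamma}}{\gamma}\,k,\qquad \delta=lrL_0,$$

*and suppose that $B_r[x_0]\subseteq C$. Then:*

(i) *Equation (1) has a solution $x^*\in B_r[x_0]$, and no other solution in $C\cap B_R(x_0)$. The sequence (3) stays in $B_r[x_0]$ and converges to $x^*$.*

(ii) *We have $\delta<1$ and $\|x_{n+1}-x^*\|\le\Lambda(\delta)^{n+1}\|x_0-x^*\|$ for all $n\ge0$.*

*Proof.* Lemma 1 applies with $c=x_0$, $N=T$ and $M=lL_0$. Since $\gamma=kM$, we have $\delta=Mr=1-\sqrt{1-2kM}<1$, and therefore $\frac12Mr^2+k=r$. For $x,y\in D=B_r[x_0]$, inequality (7) gives

$$\|T(x)-T(y)\|\le\delta\|x-y\|$$

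and

$$\|T(x)-x_0\|\le\|T(x)-T(x_0)\|+k\le\tfrac12Mr^2+k=r.$$

So $T$ is a contraction of $D$ into itself, and it has a fixed point $x^*\in D$. Lemma 2 with $q=\delta$ gives the assertions about the sequence. By (8), any other solution $y\in C$ satisfies $\|y-x_0\|\ge 2/M-r=R$. □

**Remark 1.** Since $R>r$, Theorem 1 contains [6, Theorem 2], whose constant $\lambda$ is $\Lambda(\delta)$. The number $R$ is the classical Kantorovich uniqueness radius [4].

The auxiliary result [6, Theorem 1] also follows. As $T$ is a $\delta$-contraction of $D$ into itself, each $S_\theta$ is a self-map of $D$ with Lipschitz constant $1-\theta+\theta\delta$, and $TS_\alpha S_\beta$ has Lipschitz constant $\Lambda(\delta)$.

For local convergence we use the same inequality on the smallest closed ball about $x^*$ that contains $x_0$.

**Theorem 2.** *Let $x^*\in C$ solve (1), with $F'(x^*)$ invertible, and assume (5) and (6). Put*

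$$r=\frac{2}{2L_2+3L_1},\qquad \gamma_0=\frac{3L_1}{2(1-rL_2)}\|x_0-x^*\|,$$

*and suppose that $x_0\in B_r(x^*)\subseteq C$. Then:*

(i) *$F'(x_0)$ is invertible, and the sequence (3) stays in $B_r(x^*)$ and converges to $x^*$. There is no other solution of (1) in $C\cap B_{2/L_2}(x^*)$.*

(ii) *We have $\gamma_0<1$ and $\|x_{n+1}-x^*\|\le\Lambda(\gamma_0)^{n+1}\|x_0-x^*\|$ for all $n\ge0$.*

*Proof.* Let $\rho=\|x_0-x^*\|$. Since $1-rL_2=\frac32rL_1$, we have $\gamma_0=\rho/r<1$.

By (6), the operator $E=[F'(x^*)]^{-1}F'(x_0)$ satisfies $\|E-I\|\le rL_2<1$. Hence $[F'(x_0)]^{-1}=E^{-1}[F'(x^*)]^{-1}$ exists, with $\|E^{-1}\|\le1/(1-rL_2)$. By (5), Lemma 1 applies with $c=x_0$, $N=T$ and

$$M=\frac{L_1}{1-rL_2}=\frac2{3r}.$$

Taking $y=x^*$ in (7), we get

$$\|T(x)-x^*\|\le\frac{\|x-x_0\|+\rho}{3r}\,\|x-x^*\|,\qquad x\in C. \tag{9}$$

On $D=B_\rho[x^*]\subseteq B_r(x^*)$ we have $\|x-x_0\|\le2\rho$, so the factor in (9) is at most $\gamma_0$. Thus $T(D)\subseteq D$, and Lemma 2 with $q=\gamma_0$ gives the assertions about the sequence.

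By (6), Lemma 1 also applies with $c=x^*$ and $M=L_2$. Then (8) shows that any other solution $y\in C$ satisfies $\|y-x^*\|\ge2/L_2$. □

**Remark 2.** In [6, Theorem 4] it is assumed that $B_{1/L_2}(x^*)\subseteq C$, uniqueness is asserted in that ball, and the rate is $\lambda'=\Lambda(\gamma_0)$. Since $r<1/L_2$, Theorem 2 contains that result. The larger uniqueness radius $2/L_2$ is known from the theory of Newton's method [10].

The auxiliary result [6, Theorem 3] can be read off from (9). The factor there is at most

$$\gamma_x=\frac{\|x-x^*\|+2\rho}{3r},$$

which is the factor used in [6], and $\gamma_x\le(r+2\rho)/(3r)<1$ on $B_r(x^*)$. The triangle inequality then gives the factor $1-\theta+\theta\gamma_x$ for $S_\theta$.

## 3 Numerical Examples

The two examples below show that the rate in Theorem 1 and both uniqueness radii cannot be improved in general. They use the function of [6, Example 1], taken here on the whole real line.

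**Example 1.** Let $X=Y=C=\mathbb R$, $F(x)=x^2-4$ and $x_0=3$. Theorem 1 applies with $k=\frac56$, $l=\frac16$ and $L_0=2$. This gives

$$\gamma=\tfrac5{18},\qquad r=1,\qquad R=5,\qquad \delta=\tfrac13,\qquad x^*=2.$$

The second solution, $-2$, lies at distance exactly $R$ from $x_0$. Moreover,

$$S_\theta(x)-2=\Big(1-\theta\,\frac{x+2}{6}\Big)(x-2).$$

Hence all the points (3) lie in $(2,3]$ and tend to $2$, and

$$\lim_{n\to\infty}\frac{x_{n+1}-2}{x_n-2}=\frac13\Big(1-\frac{2\alpha}3\Big)\Big(1-\frac{2\beta}3\Big)=\Lambda(\delta).$$

So no smaller number can replace $\Lambda(\delta)$ in the error estimate for this example. For $\alpha=\beta=\frac12$ we have $\Lambda(\delta)=\frac4{27}$, and the first errors compare with the bound as follows.

| $n$ | $x_n-2$ | $(4/27)^n$ |
|---|---|---|
| 1 | $9.85\cdot10^{-2}$ | $1.48\cdot10^{-1}$ |
| 2 | $1.40\cdot10^{-2}$ | $2.19\cdot10^{-2}$ |
| 3 | $2.06\cdot10^{-3}$ | $3.25\cdot10^{-3}$ |
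| 4 | $3.05\cdot10^{-4}$ | $4.82\cdot10^{-4}$ |

**Example 2.** For the same $F$ and $x^*=2$, conditions (5) and (6) hold with $L_1=L_2=\frac12$ for every $x_0$. Theorem 2 gives convergence whenever $|x_0-2|<\frac45$, with $\gamma_0=\frac54|x_0-2|$. The solution $-2$ lies at distance exactly $2/L_2=4$ from $x^*$.
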